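# On the existence of geodesically quasiconvex surrogates on the Grassmann Manifold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geodesic quasiconvexity of the surrogates has been proposed as a condition for the convergence of block Majorization-Minimization (MM) algorithms on the Grassmann manifold $\mathrm{Gr}(N,D)$. In its least demanding form, it asks that any two subspaces be joined by some geodesic, of any length, on which the surrogate does not exceed its larger endpoint value. For $D=1$, every Rayleigh quotient has this property. This paper asks which functions have it for larger $D$, and proves a rigidity theorem. If $2\le D\le N-2$ and $N\ge5$, every continuous function with this property equals its maximum on all but a fraction $2/N$ of the manifold. In the remaining region, the geodesic between two points is unique and is one of two explicit candidates. Consequently, nonconstant real-analytic examples exist only on the projective spaces and on $\mathrm{Gr}(4,2)$. Allowing the path a single corner removes the obstruction for Principal Component Analysis (PCA).**

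## I. Introduction

The MM framework replaces a difficult cost by a sequence of upper bounds that are easier to minimize [1]. A standard analysis of its block version assumes that these surrogates are quasiconvex [2]. Lopez and Riba [3] adapt that analysis to a block constrained in the Grassmannian, where they assume geodesic quasiconvexity. Their motivating problems, such as PCA and blind deconvolution, are posed on the entire manifold. It is therefore natural to ask which surrogates satisfy the assumption there.

The answer could depend on which geodesics are admitted. With shortest paths, as in [3], a smooth peak on a closed geodesic already violates quasiconvexity. However, the argument of [3] needs only one suitable path between two iterates, as do the connected functions of Jacobson and Fessler [4]. A standard definition of geodesically convex sets also admits geodesics of any length [5, Ch. 11]. This freedom matters. For $D=1$, a peak can be avoided by going around the projective line the other way, which makes every Rayleigh quotient quasiconvex. For $2\le D\le N-2$, two generic subspaces are joined by infinitely many different geodesics, so one might expect even more examples.

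We show that the opposite happens. With the exception of $\mathrm{Gr}(4,2)$, these additional geodesics cannot be used to avoid a peak, and every continuous quasiconvex function is constant on most of the manifold. No differentiability is assumed.

Earlier results treat different situations. Geodesically convex functions on compact manifolds are constant [6], but the Rayleigh quotient shows that this does not extend to quasiconvexity. Particular convex regions of Grassmannians are constructed in [7], [8]. In projective space, sets that meet every line in a connected set are classical, as is their relation to quadrics [9], [10]. Convexity of the boundary of a domain is known to imply geodesic connectedness [11], and our theorem is a converse for families of sublevel sets. It resembles the higher-rank rigidity of Kleiner and Leeb [12], who study invariant convex sets in noncompact symmetric spaces. The proof borrows two ideas: the concavity of the distance to the boundary, from Cheeger and Gromoll [13], and the restriction on geodesics in the boundary of a convex set, from Lytchak and Petrunin [14].

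## II. Mathematical Preliminaries and Definitions

Background on the Grassmannian can be found in [15], [16]. We write $M=\mathrm{Gr}(N,D)$ and $m=N-D$, and normalize the invariant volume of $M$ to one. Taking orthogonal complements is an isometry, so unless stated otherwise we assume

$$2\le D\le m,\qquad m\ge3. \tag{1}$$

### A. Geometry of the Grassmann manifold

*1) Segments:* Choosing orthonormal bases of $x\in M$ and of $x^\perp$ identifies $T_xM$ with $\mathbb R^{m\times D}$, with the Frobenius inner product. A *segment* is a geodesic, not necessarily shortest, on a compact interval. When parameterized on $[0,1]$, it has the form

$$\exp_x(tw)=e^{tA(w)}x,\qquad A(w)=\begin{bmatrix}0&-w^T\\ w&0\end{bmatrix}. \tag{2}$$

We call $w$ its velocity and denote the singular values of $w$ by $\sigma_1\ge\dots\ge\sigma_D$.

*2) Flats:* Given $D$ mutually orthogonal planes in $\mathbb R^N$, the subspaces spanned by one line from each plane form a *flat*. A flat is a totally geodesic torus $\mathbb R^D/\pi\mathbb Z^D$, whose closed geodesics have directions in $\mathbb Z^D\setminus\{0\}$. Two different segments of a flat with the same endpoints have lengths adding up to at least $\pi$.

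By the Singular Value Decomposition (SVD), every segment lies in a flat. If the principal angles between $x$ and $y$ are distinct and belong to $(0,\pi/2)$, only one flat contains both points, because its planes are spanned by the pairs of principal vectors.

A vector $n\in T_xM$ is *nonresonant* on a flat through $x$ if it is orthogonal to no closed geodesic of that flat through $x$.

*3) Pencils:* A complete geodesic with velocity of rank one is a *pencil*. It consists of the subspaces $E\oplus l$, where $\dim E=D-1$ and $l$ runs over the lines of a plane $L\perp E$.

*4) Curvature:* The sectional curvature is nonnegative, and the Jacobi operator $R_w=R(\cdot,w)w$ is parallel along (2). If $w$ is diagonal with entries $w_1,\dots,w_D$, its action on the elementary matrices is

$$R_w(E_{ij}\pm E_{ji})=(w_i\mp w_j)^2(E_{ij}\pm E_{ji})\quad(i,j\le D),\qquad R_wE_{ij}=w_j^2E_{ij}\quad(i>D). \tag{3}$$

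*5) Tangent hyperplanes:* The group $H=\mathrm{SO}(m)\times\mathrm{SO}(D)$ fixes $x$. It acts irreducibly on $T_xM$, since $\mathrm{SO}(m)$ spans all $m\times m$ matrices for $m\ge3$ and $\mathrm{SO}(D)$ is irreducible on $\mathbb R^D$. The next lemma collects the other consequences of (1) that we need.

**Lemma 1.** *Let $0\ne n\in T_xM$.*

*(a) The flats on which $n$ is nonresonant are dense among the flats through $x$. Their tangent spaces cover a dense subset of $n^\perp$.*

*(b) The rank-one vectors of $n^\perp$ span $n^\perp$. Arbitrarily near each of them, $\langle n,\cdot\rangle$ takes both signs on rank-one vectors.*

*(c) Every rank-one vector of $n^\perp$ is tangent to a flat orthogonal to $n$.*

*(d) Among the pairs of unit vectors with $a^Tnb=0$, those for which $n_0=(I-aa^T)n(I-bb^T)$ is neither $0$ nor $n$ are dense.*

*Proof:* We may take $n$ diagonal, with entries $s_i$ and $s_1>0$.

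(a) Fix a flat and one of its countably many closed directions $\lambda$. By irreducibility, $h\mapsto\langle n,h\lambda\rangle$ is a nonzero analytic function on $H$, so its zero set is null. This proves the first claim.

The polynomial $\langle n,vv^Tv\rangle$ equals $s_1$ at $v=E_{12}+E_{32}+E_{31}\in n^\perp$, so it is nonzero on a dense subset of $n^\perp$. For $v$ in this subset, the flat given by its SVD is tangent to $vv^Tv$, and hence is not orthogonal to $n$. Nearby nonresonant flats therefore contain vectors of $n^\perp$ close to $v$.

(b) The off-diagonal $E_{ij}$, together with the matrices $(1,\dots,1)^Tb^T$ with $\sum_i s_ib_i=0$, span $n^\perp$. If $a^Tnb=0$, both signs are obtained by perturbing $a$ when $nb\ne0$, perturbing $b$ when $n^Ta\ne0$, and perturbing both otherwise.

(c) Write the vector as a multiple of $ab^T$, and regard $n_0$ as a map $b^\perp\to a^\perp$. Let $a_1,\dots,a_{m-1}$ and $b_1,\dots,b_{D-1}$ be its singular bases, and put $a_m=a_1$. Since $m-1\ge2$, the vectors $ab^T$ and $a_{i+1}b_i^T$ are orthogonal to $n$. They span the tangent space of a flat.

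(d) The condition $n_0\neq n$ is open, and fails only when $nb=0$ and $n^Ta=0$. In that case a perturbation of $a$ restores it. Now suppose $n_0=0$. If $n(I-bb^T)\ne0$, its range is $\mathbb Ra$, and we obtain $n_0\neq0$ by moving $a$ within $(nb)^\perp$, which has dimension at least two. Otherwise $n=qb^T$ with $q\perp a$, and we move $b$. ∎

### B. Quasiconvexity along arbitrary geodesics

*1) Definition:* Let $f:M\to\mathbb R$ be continuous. The *height* of a segment is the maximum of $f$ on it. A segment is *humped* if its height exceeds the values of $f$ at both endpoints. We call $f$ *g-quasiconvex* if any $x,y\in M$ are joined by some segment $\gamma$ that is not humped:

$$f(\gamma(t))\le\max(f(x),f(y))\qquad\text{for all }t. \tag{4}$$

*2) Sublevel sets:* We write $O_c=\{f<c\}$, $K_c=\{f\le c\}$ and $d_c=\operatorname{dist}(\cdot,M\setminus O_c)$. On a second countable space, a function takes only countably many values at its local extrema, since each such value is its extremum over a basic open set. A level $c\in(\min f,\max f)$ is *ordinary* if it is not the value of a local maximum.

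*3) Blocked flats:* A flat is *blocked at* one of its points $x$ if each of its closed geodesics through $x$ contains a point where $f>f(x)$. We denote by $W$ the set of points at which some flat is blocked.

**Lemma 2.** *Let $f$ be g-quasiconvex and let $F$ be a flat.*

*(a) Let $g_j\to I$ in $\mathrm O(N)$. Let $\gamma_j\subset g_jF$ be segments of height at most $c+o(1)$ whose endpoints tend to $x$ and $y$. Then $F\cap K_c$ contains a segment from $x$ to $y$. It can be chosen nonconstant if the lengths of the $\gamma_j$ stay away from zero.*

*(b) Any two points of $F$ are joined within $F$ by a segment that is not humped.*

*(c) If $F$ is blocked at $x$, there is $\delta>0$ such that, for all $g$ near $I$, the flat $gF$ is blocked at $gx$ and none of its segments starting at $gx$ with length at most $\delta$ is humped. In particular, $W$ is open.*

*Proof:* (a) By uniform continuity we may assume $g_j=I$. Write $\gamma_j(t)=x_j+tw_j$ in the torus. Pass to a subsequence along which $k\cdot w_j$ converges in $[-\infty,\infty]$ for every $k\in\mathbb Z^D$.

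The vectors $k$ with a finite limit form a subgroup with torsion-free quotient. After a unimodular change of coordinates, this subgroup is $\mathbb Z^r\times\{0\}$. Split $w_j=(w_j',w_j'')$ accordingly. Then $w_j'\to w'$, while $|k\cdot w_j''|\to\infty$ for every nonzero $k\in\mathbb Z^{D-r}$. By Weyl's criterion, the last $D-r$ coordinates of $\gamma_j$ become equidistributed on every subinterval of $[0,1]$. Hence $f\le c$ on

$$\{x'+tw':0\le t\le1\}\times(\mathbb R/\pi\mathbb Z)^{D-r}.$$

This set contains a segment from $x$ to $y$, which can be chosen nonconstant if $r<D$. If $r=D$, its length is the limit of the lengths of the $\gamma_j$.

(b) For a dense set of pairs in $F$, every connecting segment lies in $F$. Part (a) extends the claim to all pairs.

(c) Suppose that arbitrarily short humped segments of the stated kind exist with $g\to I$. By (b), their endpoints are also joined in $gF$ by segments of length at least $\pi-o(1)$ and height at most $f(x)+o(1)$. Closed segments with the same bounds exist if $gF$ fails to be blocked for a sequence $g\to I$. In both cases, (a) gives a closed geodesic through $x$ in $F\cap K_{f(x)}$, a contradiction. ∎

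## III. Rigidity proof for quasiconvex surrogates on the Grassmann Manifold

For a cost $\phi(\mathbf G,\mathbf c)$, the Grassmann step of block MM on the entire manifold is

$$\mathbf G_{i+1}\in\arg\min_{\mathbf G\in M}f(\mathbf G),\qquad f=g_G(\cdot\,|\,\mathbf G_i,\mathbf c_i). \tag{5}$$

The surrogate majorizes $\phi(\cdot,\mathbf c_i)$ and agrees with it at $\mathbf G_i$. Assumptions (A4) and (A5) of [3] imply that $f$ is continuous and g-quasiconvex, whichever geodesics are admitted. These two properties alone give the following result.

**Theorem 1.** *Assume (1). Let $f:M\to\mathbb R$ be continuous, nonconstant and g-quasiconvex, and let $\Omega=\{f<\max f\}$.*

*(a) Any two points of $\Omega$ are joined by exactly one segment contained in $\Omega$. Thus, (4) holds along every segment in $\Omega$.*

*(b) This segment satisfies $\sigma_1+\sigma_2<\pi$. It is either a shortest geodesic, or is obtained from one by replacing the largest principal angle $\theta_1$ with $\theta_1-\pi$.*

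*(c) The volume of $\Omega$ satisfies*

$$\operatorname{vol}(\Omega)\le\frac{N-D+1}{\binom ND}\le\frac2N. \tag{6}$$

*Proof:* A *contact* of level $c$ is a pair $(z,n)$ such that $f(z)=c$ and $O_c$ contains a small open ball with $z$ on its boundary and outward unit normal $n$ at $z$. The contact is *tame* if every closed geodesic through $z$ contained in $K_c$ is orthogonal to $n$.

The proof has five steps. Step 1 shows that tame contacts make $d_c$ concave, and Step 2 gives two criteria for tameness. The first criterion applies only in $W$. In Steps 3 and 4 we use it to verify the second, which applies everywhere. Step 5 draws the conclusions.

**Step 1.** *Let $\gamma$ be a segment in $O_c$. Suppose that all contacts are tame at the points of $M\setminus O_c$ that are nearest to some point of $\gamma$. Then $d_c\circ\gamma$ is concave.*

Otherwise, a quadratic $\rho$ with $\rho''>0$ touches $d_c\circ\gamma$ locally from below at an interior parameter, which we take to be $0$. Let $\alpha:[0,1]\to M$ be a shortest geodesic from $\gamma(0)$ to $M\setminus O_c$, with endpoint $z$ and unit direction $n$. Then $(z,n)$ is a contact.

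Identify the tangent spaces along $\alpha$ by parallel transport, and put $e=\gamma'(0)$. For $v\in n^\perp$, let $\mathcal E(\varepsilon)$ be the integral of the squared speed of the curve

$$s\mapsto\exp_{\alpha(s)}\big(\varepsilon((1-s)e+sv)\big),$$

which joins $\gamma(\varepsilon)$ to $\exp_z(\varepsilon v)$. The variation formulas and the nonnegative curvature give

$$\mathcal E(0)=\rho(0)^2,\qquad \mathcal E'(0)=-2\rho(0)\langle n,e\rangle,\qquad \mathcal E''(0)\le2\|v-e\|^2. \tag{7}$$

For $v=0$ we have $\mathcal E\ge\rho^2$ near $0$, so $\rho'(0)=-\langle n,e\rangle$. If $v$ is close to $e-\langle n,e\rangle n$, then $\|v-e\|^2$ is close to $\rho'(0)^2$, and therefore

$$\mathcal E''(0)<2\rho'(0)^2+2\rho(0)\rho''(0)=(\rho^2)''(0).$$

It follows that $\mathcal E(\varepsilon)<d_c(\gamma(\varepsilon))^2$, and so $\exp_z(\varepsilon v)\in O_c$, for all small $\varepsilon\ne0$.

By Lemma 1(a), we can choose such a $v$ tangent to a flat $F$ on which $n$ is nonresonant. Lemma 2(b) joins the two points $\exp_z(\pm\varepsilon v)$ within $F\cap O_c$. The connecting segment is not the short one through $z$, so its length is at least $\pi-o(1)$. As $\varepsilon\to0$, Lemma 2(a) yields a closed geodesic through $z$ in $F\cap K_c$. It is not orthogonal to $n$, which contradicts tameness.

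**Step 2.** *A contact $(z,n)$ of ordinary level $c$ is tame if $z\in W$. It is also tame if $f$ has the following property:*

**(P)** *For every segment $\gamma$ of a pencil, the humped segments among $g\gamma$, $g\in\mathrm O(N)$, have only countably many heights.*

In the first case, let $\mathcal D\subset T_zM$ consist of the vectors with distinct nonzero singular values whose flat is blocked at $z$. This set is symmetric, and it is open by Lemma 2(c). It also meets $n^\perp$. Indeed, Lemmas 1(a) and 2(c) provide a blocked flat on which $n$ is nonresonant. In this flat, the hyperplane cut out by $n$ differs from all the hyperplanes $w_i=0$ and $w_i=\pm w_j$, since these contain nonzero integer vectors.

In the second case, let $\mathcal D$ consist of the rank-one vectors, to which Lemma 1(b) applies.

In both cases, $\mathcal D\cap n^\perp$ is symmetric, spans $n^\perp$, and lies in the closure of $\mathcal D^-=\{v\in\mathcal D:\langle n,v\rangle<0\}$. The convex cone generated by $\mathcal D^-$ is thus dense in the half-space $\langle n,\cdot\rangle\le0$, and so it contains the open half-space.

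Suppose that a geodesic in $K_c$ passes through $z$ with velocity $w$, where $\langle n,w\rangle>0$. Then there are $v_1,\dots,v_k\in\mathcal D^-$ spanning $T_zM$ such that

$$w+\sum_{i=1}^k a_iv_i=0,\qquad a_i>0. \tag{8}$$

For $p$ near $z$, choose $g_p\in\mathrm O(N)$ smoothly, with $g_pz=p$ and $g_z=I$. Put $S_i^t(p)=g_p\exp_z(tv_i)$. Take $\delta$ so small that $S_i^t(z)\in O_c$ for $0<t\le\delta$. Then take a neighborhood $V$ of $z$ such that $S_i^\delta(V)\subset O_c$ for all $i$. Let $Q$ be the path component of $z$ in $K_c\cap V$. We claim that

$$S_i^t(p)\in K_c\qquad(p\in Q,\ 0\le t\le\delta). \tag{9}$$

These segments have their endpoints in $K_c$, so any of them with height above $c$ is humped. In the first case, Lemma 2(c) excludes this when $\delta$ and $V$ are small. In the second case, the height is continuous on $Q$, equals $c$ at $z$, and takes only countably many values above $c$. Since $Q$ is connected, it takes none.

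By (9), $S_i^t$ maps the points of $Q$ near $z$ into $Q$ for small $t\ge0$. Hence, for small $\varepsilon>0$ and all $s$ near $a=(a_1,\dots,a_k)$,

$$S_k^{\varepsilon s_k}\circ\dots\circ S_1^{\varepsilon s_1}\big(\exp_z(\varepsilon w)\big)\in K_c.$$

In normal coordinates at $z$, after division by $\varepsilon$, this function of $s$ converges in $C^1$ to $w+\sum_i s_iv_i$. The limit is a submersion that vanishes at $a$. For small $\varepsilon$, the image therefore contains a neighborhood of $z$. Then $z$ is a local maximum, which is impossible because $c$ is ordinary.

**Step 3.** *If $f$ is not constant on any neighborhood of $p$, there is a unit vector $n\in T_pM$ such that*

$$f\ge f(p)\ \text{ on every pencil through }p\text{ orthogonal to }n. \tag{10}$$

Property (10) is closed in $(p,n)$. Indeed, by the sign change in Lemma 1(b), each rank-one vector of $n^\perp$ can be approximated by rank-one vectors in nearby hyperplanes. It thus suffices to establish (10) at points arbitrarily close to $p$.

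*A convex piece near $p$.* Choose $q_1,q_2$ near $p$ with $f(q_1)<f(q_2)$, and let $x_0$ be a point of $K_{f(q_1)}$ nearest to $q_2$. Then $f>f(x_0)$ on the open ball centered at $q_2$ with $x_0$ on its boundary. A flat through $x_0$ on which the normal of this ball is nonresonant is blocked, so $x_0\in W$.

Let $B$ be a small, open, strongly convex ball about $x_0$, such that the concentric ball of triple radius lies in $W$. The function $f$ is not constant on $B$. By Steps 1 and 2, for every ordinary $c'\in(\inf_Bf,\sup_Bf)$, the function $d_{c'}$ is concave along the segments in $O_{c'}\cap B$.

Consequently, each component of $O_{c'}\cap B$ is convex with respect to shortest geodesics. To see this, fix one endpoint and move the other within the component. The condition that the shortest geodesic lies in $O_{c'}$ is open, and concavity makes it closed.

Fix $q\in B$ and $c$ with $f(q)<c<\sup_Bf$. Let $C$ be the intersection, over the ordinary levels $c'\in(c,\sup_Bf)$, of the components of $O_{c'}\cap B$ containing $q$. Then $C$ is a convex subset of $K_c\cap B$ with nonempty interior. It contains every connected subset of $K_c\cap B$ that meets it. In particular, it is closed in $B$, and $f=c$ on $\partial C\cap B$.

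At each $y\in\partial C\cap B$ there is a unit *support vector* $\eta$, meaning that $\langle\eta,\exp_y^{-1}(y')\rangle\le0$ for all $y'\in C$. At nearest points to exterior points this follows from the first variation formula, and elsewhere it follows by passing to the limit.

Enlarge a small interior ball near $\partial C\cap B$ until it touches the boundary at some $x\in B$, with outward normal $n$. Then $n$ is the only support vector at $x$. We will prove (10) for $(x,n)$.

*Tangent directions that stay in $C$.* We claim that

$$w\perp n\ \text{ and }\ \exp_x(tw)\in C\text{ for small }t\ge0\quad\Longrightarrow\quad n\text{ is an eigenvector of }R_w. \tag{11}$$

This is a variant of [14, Lemma 2.1], and we include a proof. Fix a small $t>0$. Since $n$ supports $C$, the point $\exp_x(tw)$ lies in $\partial C$ and has a support vector $\eta$.

Let $h>0$ be small and let $\langle n,u\rangle<0$. For small $\varepsilon>0$, the shortest geodesic from $\exp_x(\varepsilon u)$ to $\exp_x((t+h)w)$ lies in $C$. Differentiating in $\varepsilon$ gives $\langle\eta,J_hu\rangle\le0$, where $J_hu$ is the value at $t$ of the Jacobi field equal to $u$ at $0$ and to $0$ at $t+h$.

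In a parallel frame, $J_h$ is symmetric. On the eigenspace of $R_w$ with eigenvalue $s^2$, its inverse is multiplication by

$$\frac{\sin((t+h)s)}{\sin(hs)}=\frac{\sin(ts)}{s}\Big(\frac1h+s\cot(ts)-\frac{s^2h}{3}+O(h^3)\Big), \tag{12}$$

with the limiting value understood at $s=0$. Since $u$ ranges over an open half-space, $\eta$ is proportional to $J_h^{-1}n$ for every small $h$. For different values of $s^2$, the functions of $h$ in (12) are not proportional. Hence $n$ lies in a single eigenspace, proving (11).

*Tangent pencils.* Suppose that $y=\exp_x(\tau ab^T)$ satisfies $f(y)<c$, where $a,b$ are unit vectors with $a^Tnb=0$. Since $y\ne x$, we have $\tau\notin\pi\mathbb Z$. By Lemma 1(d) and continuity, we may assume $n_0\ne0$ and $n_0\neq n$.

Lemma 1(c) gives a flat $F$ that contains this pencil and is orthogonal to $n$. Choose bases in which $T_xF$ consists of the diagonal matrices and $ab^T=E_{11}$. By Lemma 2(b), a segment in $F\cap K_c$ joins $x$ to $y$. Its velocity has the form

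$$w=\operatorname{diag}(\tau+k_1\pi,\ k_2\pi,\dots,\ k_D\pi),\qquad k_i\in\mathbb Z.$$

Its initial part lies in $C$, so $n$ is an eigenvector of $R_w$ by (11).

However, $n_0$ is supported outside the first row and column. By (3), it lies in a sum of eigenspaces with eigenvalues of the form $(k\pi)^2$, $k\in\mathbb Z$. The matrix $n-n_0$ is supported in the first row and column, and its $(1,1)$ entry vanishes. It therefore lies in a sum of eigenspaces with eigenvalues of the form $(\tau+k\pi)^2$. The two sets of eigenvalues are disjoint and both matrices are nonzero. This contradiction proves (10).

**Step 4.** *Property (P) holds.*

Let $\gamma$ be a segment of the pencil defined by $E$ and $L$. Let $u$ be a unit vector in $(E\oplus L)^\perp$ or in $E$, and put $L_u=L\oplus\mathbb Ru$. In these two cases, respectively, define

$$P=\{E\oplus l:\ l\text{ a line in }L_u\},\qquad P=\{(E\cap u^\perp)\oplus\Pi:\ \Pi\text{ a plane in }L_u\}.$$

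Each is a projective plane that contains $\gamma$, is invariant under $\mathrm{SO}(L_u)$, and has pencils as its lines.

Consider any humped segment in $gP$, where $g\in\mathrm O(N)$, and let $p$ be the first point at which it attains its height. Then $f$ is not constant near $p$. The plane $T_p(gP)$ contains a direction orthogonal to the vector in (10), so $f\ge f(p)$ on some line of $gP$ through $p$. This line crosses the segment transversally, because the endpoints have smaller values. Every nearby segment in $gP$ also meets the line, and so has height at least $f(p)$.

Thus, every humped segment in $gP$ is a local minimum of the height among the segments of $gP$. On these humped segments, the height is continuous and takes countably many values, so it is locally constant.

Now let $\mu(g)$ be the height of $g\gamma$, on the open set of $g$ for which $g\gamma$ is humped. We have shown that $\mu$ is locally constant along the left-invariant vector fields defined by the algebras $\mathfrak{so}(L_u)$. These algebras span a space containing $L\wedge L^\perp$, which generates $\mathfrak{so}(N)$ under brackets.

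The Chow–Rashevskii theorem [17] states that the flows of a bracket-generating family connect any two points of a connected open set, within that set. Hence $\mu$ is locally constant, and it takes countably many values.

**Step 5.** *Conclusion.*

Fix an ordinary level $c$. By Steps 1, 2 and 4, $d_c$ is concave along every segment in $O_c$. The open and closed argument of Step 3 now gives the following principle:

**(C)** *If a connected family of segments has all its endpoints in $O_c$ and one member lies in $O_c$, then all members lie in $O_c$.*

First, $O_c$ contains no closed geodesic. Suppose that it contains one through $x$ with velocity $w$. By (C), it also contains those with velocities $hw$, $h\in H$. The concave function $d_c$ is constant on each of them. By the first variation formula, every $hw$ is then orthogonal to the direction of a shortest path from $x$ to $M\setminus O_c$. This contradicts irreducibility.

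Next, suppose that a segment in $O_c$ has $\sigma_1+\sigma_2\ge\pi$. Shorten it until equality holds, and choose bases in which its velocity is $w=\operatorname{diag}(\sigma_i)$. Let $U_\varphi$ be the $2\times2$ rotation through $\varphi$, padded with zeros to size $m\times D$ when needed, and set

$$w_\varphi=\tfrac\pi2U_\varphi+w',\qquad w'=\operatorname{diag}(\kappa,-\kappa,\sigma_3,\dots,\sigma_D),\qquad\kappa=\tfrac12(\sigma_1-\sigma_2).$$

Then $w_0=w$. The matrices $A(U_\varphi)$ and $A(w')$ commute, since $U_\varphi^Tw'$ and $U_\varphi w'^T$ are symmetric. Moreover, $e^{(\pi/2)A(U_\varphi)}x$ does not depend on $\varphi$. The segments with velocities $w_\varphi$ therefore share their endpoints, and they lie in $O_c$ by (C).

Up to the fixed isometry $e^{A(w')/2}$ and a fixed summand of dimension $D-2$, their midpoints are the column spaces of

$$\begin{bmatrix}U_{-\varphi/2}\\U_{\varphi/2}\end{bmatrix}=\cos\frac\varphi2\begin{bmatrix}I\\I\end{bmatrix}+\sin\frac\varphi2\begin{bmatrix}-U_{\pi/2}\\U_{\pi/2}\end{bmatrix}.$$

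These midpoints form a closed geodesic in $O_c$, a contradiction. Hence $\sigma_1+\sigma_2<\pi$.

The principal angles between the endpoints of a segment in $O_c$ are consequently $\theta_1=\min(\sigma_1,\pi-\sigma_1)$ and $\theta_i=\sigma_i<\pi/2$ for $i\ge2$. If $\sigma_1<\pi/2$, the segment is the unique shortest geodesic. Otherwise $\theta_1>\theta_2$, so the endpoints determine the plane of the first pair of principal vectors. In the orthogonal complement of that plane, the segment follows the unique shortest geodesic.

There are thus at most two candidates. They lie in one flat and have velocities $\theta$ and $\theta-\pi e_1$. If both lay in $O_c$, we could apply (C) to the segments from $s\theta$ to $s\theta-s\pi e_1$, for $0\le s\le1$. At $s=1$ this would give a closed geodesic in $O_c$. So at most one candidate lies in $O_c$.

Every compact subset of $\Omega$ lies in some $O_c$ with $c$ ordinary, and (4) supplies a connecting segment. This proves (a) and (b).

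Finally, consider the $\binom ND$ coordinate subspaces of any orthonormal basis. Two points of $\Omega$ have $\theta_2<\pi/2$, so the index sets of the coordinate subspaces in $\Omega$ pairwise share $D-1$ elements. Such a family either has $D-1$ elements in common or lies within a set of $D+1$ elements. It therefore has at most $N-D+1$ members. Averaging over a uniformly random basis gives (6). ∎

Nonconstant functions as in Theorem 1 do exist, for instance $\min(\operatorname{dist}(\cdot,x),r)$ for small $r$. The theorem shows that their constant region is unavoidable, which settles the existence of analytic surrogates in every dimension.

**Corollary 1.** *Let $1\le D\le N-1$. There is a nonconstant real-analytic g-quasiconvex function on $\mathrm{Gr}(N,D)$ if and only if $D\in\{1,N-1\}$ or $(N,D)=(4,2)$.*

*Proof:* In all other cases, Theorem 1 makes the function constant on a set of positive volume, and hence everywhere.

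For $D=1$, a Rayleigh quotient restricts to each projective line as $\alpha+\beta\cos(2\theta-\varphi)$, where $\theta\in\mathbb R/\pi\mathbb Z$. Its sublevel sets on the line are connected, which gives (4). The case $D=N-1$ follows by taking complements.

On $\mathrm{Gr}(4,2)$, take $f=(p_{12}+p_{34})^2$, where $p$ is the unit Plücker vector. On any flat, the self-dual part of $p$ moves on a circle centered at the origin, with angle $\theta_1+\theta_2$ or $\theta_1-\theta_2$. Thus $f=\beta\cos^2(\theta_1\pm\theta_2-\varphi)$ on that flat, with $\beta\geq0$. Changing the increment of $\theta_1$ by a multiple of $\pi$ selects either arc for this angle modulo $\pi$, and one of the two arcs satisfies (4). ∎

**Corollary 2.** *Assume (1). Suppose that the surrogate in (5) is continuous and g-quasiconvex, and that $\mathbf G_i$ does not maximize $\phi(\cdot,\mathbf c_i)$. Then, outside a set of volume at most $2/N$, the surrogate is a constant no smaller than $\max\phi(\cdot,\mathbf c_i)$. Moreover, at most one principal angle between $\mathbf G_i$ and $\mathbf G_{i+1}$ equals $\pi/2$.*

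*Proof:* We have $f(\mathbf G_{i+1})\le f(\mathbf G_i)<\max\phi(\cdot,\mathbf c_i)\le\max f$. Both iterates therefore belong to $\Omega$, and Theorem 1 applies. ∎

**Example 1.** Under (1), consider the PCA cost $\phi(\mathbf G)=\operatorname{tr}(\mathbf G^T\mathbf S\mathbf G)$, where $\mathbf S$ is symmetric with strictly increasing eigenvalues and eigenvectors $e_1,\dots,e_N$. The exact update sends every iterate to $\operatorname{span}(e_1,\dots,e_D)$.

No continuous g-quasiconvex surrogate reproduces this update at every iterate. Indeed, $\operatorname{span}(e_1,\dots,e_{D-2},e_{D+1},e_{D+2})$ is not a maximizer and makes two right principal angles with the solution, which Corollary 2 forbids.

In contrast, $\phi$ satisfies (4) along paths with one corner. Given $x$ and $y$, take a flat containing both. On this flat,

$$\phi=\sum_{i=1}^D\phi_i(\theta_i),\qquad\phi_i(\theta)=\alpha_i+\beta_i\cos(2\theta-\varphi_i).$$

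Along a first segment, move the coordinates whose term is no larger at $y$ than at $x$, each on an arc where that term does not exceed its initial value. Along a second segment, move the other coordinates, each on an arc where the term does not exceed its final value. Then $\phi\le\phi(x)$ on the first segment and $\phi\le\phi(y)$ on the second. Two geodesic pieces therefore always suffice, whereas one does not.

## IV. Conclusions

We have determined which Grassmannians carry nonconstant analytic quasiconvex functions when geodesics of every length are admitted: the projective spaces and $\mathrm{Gr}(4,2)$. On all the others, a continuous quasiconvex surrogate is constant outside a small region in which geodesics are unique.

This result limits the scope of the quasiconvexity assumption. It does not imply that subspace MM algorithms fail, and guarantees under other assumptions are available [18], [19]. Example 1 suggests broken geodesics as a better basis for global arguments that rely on paths. We do not claim that the bound (6) is optimal. It also remains open whether the same rigidity holds for a single closed geodesically connected set, and on every irreducible compact symmetric space of higher rank.
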